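\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{property}{Property}
\renewcommand{\theproperty}{A\arabic{property}}

\title{Learning the Input of an Unknown Combinatorial Solver\\ in Polynomial Time}
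\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An architecture that ends in a combinatorial solver is usually trained by running the solver over and over, which is prohibitive for hard problems. We prove that learning the costs does not inherit this hardness. Consider Gaussian inputs and a linear cost layer of full row rank and polynomial condition number, followed by minimization over an arbitrary set of binary vectors. We recover the layer from labeled examples by solving one linear system. The method calls no solver and knows nothing about the constraints. The constraints may change from example to example, and the costs may carry hidden Gaussian noise of unknown mean and covariance. The method runs in polynomial time whenever any estimator, given the constraints and unlimited computation, reaches inverse polynomial accuracy from polynomially many examples. Under bounded conditioning, we prove that this is the case for the traveling salesman problem, for min-cost perfect matching, and for decoding random linear codes. For noiseless costs, the recovery guarantee extends to non-Gaussian inputs.
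\end{abstract}

\section{Introduction}

Hybrid architectures divide the work between two components. A trainable part turns the input into the costs of a combinatorial problem, and a solver turns the costs into a decision. \citet{vlastelica} showed that such architectures can be trained while the solver is treated as a blackbox, at the price of two solver calls per example and step.

Their theory needs these calls to be exact, and they identify approximate solvers as the obstacle on the way to real problems. They also report a curious experiment. When the exact traveling salesman solver was replaced by a heuristic that misses the optimum on most large instances, the learned features were still about as useful as the true ones. This raises a basic question. \emph{How much of the solver is needed to extract the features?} There are reasons to expect that all of it is. Merely checking that given costs explain a label is an optimality test, and approximate inference is known to be able to derail learning \citep{kulesza}.

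In this paper, we show that for a broad class of models \textbf{none of it is needed}, and neither is a description of the feasible set. The reason is the fact that also makes the blackbox backward pass work: the output of a solver is the gradient of its optimal cost. We read this fact as a linear equation for the weights. The main technical challenge is that the equation describes a function with exponentially many pieces, whereas only a few of its moments can be estimated. We prove that \textbf{moments of degree three in the input lose only a polynomial amount of information}, for every feasible set at once.

More precisely, we define a number $\gamma$ that measures how strongly the labels react to a change of the weights. Our algorithm needs time polynomial in the dimension and in $1/\gamma$ (Theorem~\ref{T:main}). Every estimator needs a number of examples that grows polynomially in $1/\gamma$, even if it has an exact solver (Theorem~\ref{T:lower}). Hence \textbf{if the weights can be recovered from polynomially many examples at all, they can be recovered in polynomial time without the solver} (Corollary~\ref{C:nogap}). We then bound $\gamma$ for two of the combinatorial problems used by \citet{vlastelica}, and for a decoding problem in which no two feasible solutions are close.

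\section{Related Work}

We group earlier methods by what they need to know about the combinatorial problem.

\paragraph{Methods that call a solver.} Blackbox differentiation and its successors \citep{berthet,niepert,paulus} solve the problem during training. The same holds for online inverse optimization \citep{barmann}. Convergence and generalization results for contextual inverse optimization \citep{mishra,fatemi} allow general inputs, but their estimators work with the given feasible set. Our noisy labels follow the perturbed optimizer model of \citet{berthet}, who use a solver and a known noise distribution.

\paragraph{Methods that use the constraints locally.} The pseudo-max method of \citet{sontag} compares a label with its single-variable modifications and is consistent for sufficiently rich input distributions. The idea that rich data can replace inference is theirs. \citet{berden} compare a label with the adjacent vertices of a linear program, and \citet{vivier} train with exact solvers for local subproblems. These methods must be able to produce feasible competitors of a label. The solver-free method of \citet{wan} uses observed cost vectors, which we do not have.

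\paragraph{Identification in econometrics.} The closest work in terms of the underlying equation is that of \citet{allen19,allen20}. They use the envelope theorem and the symmetry of mixed derivatives to identify utilities without specifying the feasible set. They take the mean response as a known function and assume that each good has its own regressors. Recovering an index from average derivatives goes back to \citet{stoker}, and higher-order versions of this device appear in \citet{janzamin}. To our knowledge, no earlier result gives polynomial time for arbitrary feasible sets of exponential size, or compares a solver-free learner with all learners that have a solver.

\section{Method}

A solver for a nonempty set $Y\subseteq\{0,1\}^N$ maps a cost vector $w\in\R^N$ to
\[
 y(w)=\argmin_{y\in Y}\ w\cdot y .
\]
Ties will have probability zero. An example consists of an input $x\in\R^d$ and the label $y=y(w)$, where
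\begin{equation}\label{E:model}
 w=\Theta x+\eta,\qquad x\sim\cN(0,I),\qquad \eta\sim\cN(b,\Gamma).
\end{equation}
The set $Y$ may be drawn anew for each example from an arbitrary distribution, and $x,\eta,Y$ are independent. The learner \textbf{sees neither $\eta$ nor $Y$ and knows neither of their distributions}. The case $\eta=0$ is allowed.

We assume that $d\ge2$ and that $\Theta\in\R^{N\times d}$ has full row rank, so its pseudoinverse satisfies $\Theta\Theta^+=I$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\Theta_j$ for the $j$-th column of $\Theta$. The number $B$ is an upper bound on $d$, $\|\Theta\|$, $\|\Theta^+\|$, $\|b\|$ and $\|\Gamma\|$. The letter $C$ denotes absolute constants that may change from line to line.

Some changes of $\Theta$ are invisible for trivial reasons. Let $P$ be the orthogonal projection onto the span of all differences $y-y'$ with $y,y'\in Y$, taken over the sets $Y$ of positive probability. We assume $P\neq0$. The solver responds only to the direction of $Pw$, so we measure errors by
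\[
 \dist(\hat\Theta,\Theta)=\biggl\|\frac{P\hat\Theta}{\|P\hat\Theta\|}-\frac{P\Theta}{\|P\Theta\|}\biggr\|,
\]
with the value $2$ if $P\hat\Theta=0$. The learner does not know $P$ either.

\begin{example}[Regression is not enough]
Regressing the labels on the inputs gives $\E[yx^\top]=-H\Theta$, where $H$ is an unknown positive semidefinite $N\times N$ matrix that depends on $\Theta$, on the noise and on $Y$; see \eqref{E:stein}. The whole difficulty is to remove $H$.
\end{example}

To remove it, note that $\Theta^\top y(\Theta x+\eta)$ is the gradient in $x$ of $\min_{y\in Y}(\Theta x+\eta)\cdot y$. This gives a test for candidate weights:
\begin{quote}
When the labels are propagated backward through the correct weights, the resulting vector field on the input space has no curl. This condition is linear in the weights and does not mention the constraints.
\end{quote}

We test the curl only against the monomials $\phi\in\{1,x_i,x_ix_j\}$. Define vectors $m_{j\phi}\in\R^N$ and a linear operator $\cS$ on matrices $\Delta\in\R^{N\times d}$ by
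\begin{equation}\label{E:S}
 m_{j\phi}=\E\bigl[y\,\bigl(\partial_j\phi(x)-x_j\phi(x)\bigr)\bigr],\qquad
 (\cS\Delta)_{ij\phi}=\Delta_i\cdot m_{j\phi}-\Delta_j\cdot m_{i\phi}.
\end{equation}
Let $M=-\E[yx^\top]$, whose columns are the vectors $m_{j\phi}$ with $\phi=1$. Algorithm~\ref{algo} finds weights that nearly pass the test and are positively correlated with $M$. It uses $O(nNd^3+N^2d^6)$ arithmetic operations.

\begin{algorithm}
\caption{Recovering the cost layer}\label{algo}
\begin{algorithmic}
\Function{Recover}{$n$ labeled examples, $\tau$}
\State $\hat m_{j\phi}:=$ sample mean of $y\,(\partial_j\phi(x)-x_j\phi(x))$, for all $j$ and $\phi$
\State form $\hat\cS$ and $\hat M$ from $\hat m$ as in \eqref{E:S}
\State \textbf{return} $\hat\Theta:=(\hat\cS^\top\hat\cS+\tau^2I)^{-1}\hat M$
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Sensitivity of the Labels and Properties of $\cS$}

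Labels change only when the costs cross a tie. For an edge $[y,y']$ of the convex hull of $Y$, its \emph{wall} $F$ is the set of all $w$ for which both $y$ and $y'$ are optimal. Its \emph{exchange} is the vector $e=y-y'\in\{0,\pm1\}^N$, defined up to sign. Thus
\begin{equation}\label{E:tie}
 e\cdot w=0\quad\text{for }w\in F .
\end{equation}
We describe an example by its costs $w$ and the remaining randomness $\omega=(Y,\,x-\E[x\mid w])$. With $q$ denoting the density of $w$ given $\omega$, the \emph{wall measure} $\mu$ is defined by
\begin{equation}\label{E:mu}
 \int f\dd\mu=\E_\omega\sum_F\int_F f(w,\omega,e)\,q(w)\,\frac{\mathrm d\mathcal H(w)}{\|e\|}.
\end{equation}
Here $\mathcal H$ is the $(N-1)$-dimensional area and $f$ is even in $e$. We write $|\mu|$ for the total mass. In model \eqref{E:model}, $\omega$ is independent of $w$, and $q$ is the density of $\cN(b,\Sigma)$ with $\Sigma=\Theta\Theta^\top+\Gamma$.

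Now move the weights to $\Theta+t\Delta$. The noise is unknown, so it may move with them, to $\eta+t\Delta\Theta^+\eta$. The velocity of the costs and the resulting flux of probability through the walls are
\[
 u_\Delta=\Delta x+\Delta\Theta^+\eta,\qquad \rho(\Delta)=\int|e\cdot u_\Delta|\dd\mu .
\]
Call $\Delta$ \emph{admissible} if $P\Delta=\Delta$ and $\langle\Delta,\Theta\rangle=0$. This excludes the trivially invisible changes. The \textbf{sensitivity} of the model is
\begin{equation}\label{E:gamma}
 \gamma=\min\{\rho(\Delta):\Delta\text{ admissible},\ \|\Delta\|=1\}.
\end{equation}

The analysis rests on three properties. The first says that the true weights pass the test.

\begin{property}\label{A1}
$\cS\Theta=0$, and $\cS\Delta=\cS(P\Delta)$ for every $\Delta$.
\end{property}

The second is the central one. It says that the test detects every change of the weights to which the labels react.

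\begin{property}\label{A2}
For every $\Delta$, we have $\int(e\cdot u_\Delta)^2\dd\mu\le B^C\|\Delta\|\,\|\cS\Delta\|$.
\end{property}

One might fear that the contributions of exponentially many walls cancel in all moments of low degree. The proof uses \eqref{E:tie} to construct one quadratic test function to which every wall contributes a square. The algorithm does not have to find this function, because it tests a basis of all quadratics.

The last property says that $M$ fixes the sign and the scale.

\begin{property}\label{A3}
$PM=M$, $\ \|M\|\le B^C|\mu|$ and $\langle M,\Theta\rangle\ge B^{-C}|\mu|$. Moreover, $|\mu|\le B^C$ and $\|\cS\|_\op\le B^C$.
\end{property}

We also allow wrong labels. The training examples are \emph{$\alpha$-corrupted} if they are independent copies of $(x,\tilde y)$, where $\tilde y\in\{0,1\}^N$ depends on the example arbitrarily and $\Pr[\tilde y\ne y(w)]\le\alpha$.

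\begin{theorem}\label{T:main}
For every distribution of $Y$, Properties \ref{A1}, \ref{A2} and \ref{A3} hold. Let $\delta\in(0,1)$, and run Algorithm~\ref{algo} on $n$ examples that are $\alpha$-corrupted, with $\tau=7\sqrt{Nd^3}\,(\sqrt\alpha+1/\sqrt{n\delta})$. With probability at least $1-\delta$,
\begin{equation}\label{E:main}
 \dist(\hat\Theta,\Theta)\le\frac{B^C}{\gamma^2}\Bigl(\sqrt\alpha+\frac1{\sqrt{n\delta}}\Bigr).
\end{equation}
Moreover, if $\dist(\hat\Theta,\Theta)\le\eps$, then $\Pr[y(\hat\Theta x)\ne y(\Theta x)]\le B^C\sqrt\eps$ on a fresh example.
\end{theorem}

All proofs are in the Appendix.

\begin{remark}
The backward pass of \citet{vlastelica} returns a difference quotient of the solver in the direction of the incoming gradient. This can stand in for a product with the transposed Jacobian because the Jacobian of a gradient map is symmetric, an idea also used by \citet{domke}. There the symmetry reduces the backward pass to one solver call. Here it is the estimating equation itself.
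\end{remark}

\subsection{Comparison with Estimators That Have a Solver}

The sensitivity can be small, or even zero. For instance, if $Y$ is a product of two sets, the costs of one factor can be rescaled without changing any label. However, small sensitivity is an obstacle for every method.

\begin{theorem}\label{T:lower}
There is an absolute constant $C_1$ with the following property. Take any model \eqref{E:model} and $0<\eps\le B^{-C_1}$. Call a model \emph{nearby} if it has the same distribution of $Y$ and each of $\Theta,b,\Gamma$ is changed by at most $40B^3\eps$. Suppose that an estimator sees $n_0$ independent uncorrupted triples $(x,Y,y)$, and that in every nearby model it has error at most $\eps$ with probability at least $2/3$. Then
\[
 n_0\,\eps\sqrt\gamma\ge B^{-C}.
\]
\end{theorem}

This estimator sees the feasible sets, has unlimited computing power, and may be told the parameters approximately in advance. Substituting $\gamma\ge B^{-C}(n_0\eps)^{-2}$ into \eqref{E:main} shows how little these advantages are worth.

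\begin{corollary}\label{C:nogap}
Under the hypotheses of Theorem~\ref{T:lower}, Algorithm~\ref{algo} has error at most $\eps$ with probability at least $2/3$ from $B^Cn_0^8$ uncorrupted examples, using $B^Cn_0^8$ arithmetic operations.
\end{corollary}

\subsection{Beyond Gaussian Inputs}

The Gaussian distribution is used to undo the hidden noise. Without noise, it suffices that $N$ coordinates of the input have a smooth density that is approximately known.

Let $x=(\xi,\zeta)\in\R^N\times\R^{d-N}$ and $w=\Theta x=\Theta_\xi\xi+\Theta_\zeta\zeta$, where $\Theta_\xi$ is invertible. The pair $\omega=(\zeta,Y)$ has an arbitrary unknown distribution. For example, $\zeta$ may consist of a constant and the features that a frozen network computes from an image. Given $\omega$, let $\xi$ have a positive $C^1$ density $p$, with score $s=\nabla_\xi\log p$. The learner knows a function $\hat s(x)$ with $\E\|\hat s-s\|^2\le\alpha$. It also knows a bound $B$ on $d$, $\|\Theta\|$, $\|\Theta_\xi^{-1}\|$ and $\E[(1+\|x\|^4)(1+\|s\|^2+\|\hat s\|^2)]$.

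Define $\mu$ and $\gamma$ by \eqref{E:mu} and \eqref{E:gamma}, now with $u_\Delta=\Delta x$. Put $M=(\E[ys^\top],0)$, and define $\cS$ by
\begin{equation}\label{E:S2}
 \langle\cS\Delta,V\rangle=\E\bigl[y\cdot\Delta_\xi Vx+(y\cdot\Delta x)(\tr V_\xi+s\cdot Vx)\bigr]\quad\text{for all }V\in\R^{N\times d}.
\end{equation}
The subscript $\xi$ selects the first $N$ columns.

\begin{theorem}\label{T:general}
These $\cS$ and $M$ satisfy Properties \ref{A1}, \ref{A2} and \ref{A3}. Let $\hat\cS$ and $\hat M$ be their sample means over $n$ examples that are $\alpha$-corrupted, with $\hat s$ in place of $s$. Take $\tau=B^{C_2}(\sqrt\alpha+1/\sqrt{n\delta})$ for a large absolute constant $C_2$. Then the last line of Algorithm~\ref{algo} satisfies \eqref{E:main} with probability at least $1-\delta$.
\end{theorem}

The same calculation gives a consistent loss for arbitrary networks when the costs contain an observed random term, such as a randomized price. This term plays the role of the special regressor of \citet{lewbel}, and the construction parallels score matching \citep{hyvarinen}.

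\begin{prop}\label{P:loss}
Let $w=h^*(\zeta)+\xi$, where $h^*$ is any function and $\xi\sim\cN(0,\sigma^2I)$ is independent of $(\zeta,Y)$. For a candidate $h$, put $u=h(\zeta)+\xi$ and
\[
 \ell(h)=(u\cdot y)\bigl(N+1-u\cdot\xi/\sigma^2\bigr).
\]
Then $\E[\ell(h)\mid\zeta,Y]$ is a positive semidefinite quadratic form in $h(\zeta)-h^*(\zeta)$. It vanishes exactly when $h(\zeta)-h^*(\zeta)$ is orthogonal to all differences of elements of $Y$. In that case $h$ and $h^*$ lead to the same decisions.
\end{prop}

\section{Applications}

In this section, we prove that the sensitivity is polynomially large for three concrete problems. We work in model \eqref{E:model} and assume, for a constant $\kappa\ge1$, that
\begin{equation}\label{E:kappa}
 \kappa^{-1}I\preceq\Sigma\preceq\kappa I,\qquad\|b\|_\infty\le\kappa .
\end{equation}
Within these bounds the correlations between the costs are arbitrary, and the noise may be polynomially stronger than the signal. Constants that depend only on $\kappa$ are denoted by $C_\kappa$.

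\subsection{Traveling Salesman and Min-cost Perfect Matching}

\paragraph{Problem input and output.} The costs are the edge weights of the complete graph on $k\ge12$ vertices. The label is the indicator vector of the cheapest Hamiltonian cycle or, for even $k$, of the cheapest perfect matching. Adding a constant to all weights changes no label, so weights with a large common mean are covered as well.

\begin{theorem}\label{T:tsp}
Under \eqref{E:kappa}, both problems have $\gamma\ge B^{-C_\kappa}$.
\end{theorem}

\paragraph{Results.} The layer in front of a traveling salesman solver is therefore recovered to error $\eps$ from $B^{C_\kappa}/\eps^2$ examples, in as many operations. The algorithm is not told that the labels are tours, and it is the same algorithm for matchings.

\subsection{Decoding Linear Codes}

\paragraph{Problem input and output.} Let $\mathcal C\subseteq\mathbb F_2^N$ be a linear code of minimum distance at least $3$ in which no coordinate is identically zero. Assume that the supports of any two nonzero codewords intersect. For each example, $Y$ is a uniformly random coset of $\mathcal C$, so the label is the cheapest word with a given syndrome. Neither the code nor the syndrome is revealed.

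\begin{theorem}\label{T:code}
Under \eqref{E:kappa}, every such code has $\gamma\ge B^{-C_\kappa}$.
\end{theorem}

\paragraph{Results.} A code with a uniformly random generator matrix of rate $1/20$ qualifies with high probability. Indeed, the matrix has no zero column, and by Hoeffding's inequality and a union bound all nonzero weights lie strictly between $N/3$ and $2N/3$. This rules out disjoint supports. No efficient decoder is known for such codes. Local comparisons are unavailable too, since a method that frees at most $N/3$ coordinates of a label finds only the label itself. Nevertheless, Algorithm~\ref{algo} recovers the cost layer in polynomial time.

\section{Discussion}

For linear cost layers on Gaussian inputs, the computational hardness of the combinatorial problem has at most a polynomial effect on recovering the layer. A solver is needed only afterwards, to make decisions.

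The results have clear limits. They require knowledge of the input density in $N$ directions, and costs that vary in all $N$ directions. The latter excludes the Globe architecture of \citet{vlastelica}, where all distances are computed from a few coordinates per city. In model \eqref{E:model} we recover $\Theta$ but not $b$ or $\Gamma$, and Corollary~\ref{C:nogap} concerns recovery of $\Theta$, which can be harder than prediction. For deep networks, Proposition~\ref{P:loss} gives a consistent loss but no guarantee on its optimization. We have not optimized the exponents or run experiments. The most interesting remaining case seems to be that of costs with fewer than $N$ degrees of freedom.

\begin{thebibliography}{99}\small
\bibitem[Allen and Rehbeck(2019)]{allen19} R.~Allen and J.~Rehbeck. Identification with additively separable heterogeneity. \emph{Econometrica}, 2019.
\bibitem[Allen and Rehbeck(2020)]{allen20} R.~Allen and J.~Rehbeck. Identification of random coefficient latent utility models. arXiv:2003.00276, 2020.
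\bibitem[B\"armann et~al.(2017)]{barmann} A.~B\"armann, S.~Pokutta, and O.~Schneider. Emulating the expert: Inverse optimization through online learning. \emph{ICML}, 2017.
\bibitem[Beier and V\"ocking(2006)]{beier} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 2006.
\bibitem[Berden et~al.(2025)]{berden} S.~Berden, A.~\.I. Mahmuto\u{g}ullar{\i}, D.~Tsouros, and T.~Guns. Solver-free decision-focused learning for linear optimization problems. \emph{NeurIPS}, 2025.
\bibitem[Berthet et~al.(2020)]{berthet} Q.~Berthet, M.~Blondel, O.~Teboul, M.~Cuturi, J.-P. Vert, and F.~Bach. Learning with differentiable perturbed optimizers. \emph{NeurIPS}, 2020.
\bibitem[Domke(2010)]{domke} J.~Domke. Implicit differentiation by perturbation. \emph{NIPS}, 2010.
\bibitem[Fatemi et~al.(2026)]{fatemi} P.~Fatemi, H.~Maskan, S.~Sra, and P.~Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.
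\bibitem[Hyv\"arinen(2005)]{hyvarinen} A.~Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{JMLR}, 2005.
\bibitem[Janzamin et~al.(2014)]{janzamin} M.~Janzamin, H.~Sedghi, and A.~Anandkumar. Score function features for discriminative learning: Matrix and tensor framework. arXiv preprint, 2014.
\bibitem[Kulesza and Pereira(2007)]{kulesza} A.~Kulesza and F.~Pereira. Structured learning with approximate inference. \emph{NIPS}, 2007.
\bibitem[Lewbel(2000)]{lewbel} A.~Lewbel. Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. \emph{Journal of Econometrics}, 2000.
\bibitem[Mishra et~al.(2024)]{mishra} S.~Mishra, A.~Raj, and S.~Vaswani. From inverse optimization to feasibility to ERM. arXiv:2402.17890, 2024.
\bibitem[Mulmuley et~al.(1987)]{mvv} K.~Mulmuley, U.~Vazirani, and V.~Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 1987.
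\bibitem[Niepert et~al.(2021)]{niepert} M.~Niepert, P.~Minervini, and L.~Franceschi. Implicit MLE: Backpropagating through discrete exponential family distributions. \emph{NeurIPS}, 2021.
\bibitem[Paulus et~al.(2024)]{paulus} A.~Paulus, G.~Martius, and V.~Musil. LPGD: A general framework for backpropagation through embedded optimization layers. \emph{ICML}, 2024.
\bibitem[Sontag et~al.(2010)]{sontag} D.~Sontag, O.~Meshi, T.~Jaakkola, and A.~Globerson. More data means less inference: A pseudo-max approach to structured learning. \emph{NIPS}, 2010.
\bibitem[Stoker(1986)]{stoker} T.~Stoker. Consistent estimation of scaled coefficients. \emph{Econometrica}, 1986.
\bibitem[Vivier-Ardisson et~al.(2026)]{vivier} G.~Vivier-Ardisson, L.~Demonet, A.~Parmentier, and M.~Blondel. Regularized large neighborhood search. arXiv:2606.02294, 2026.
\bibitem[Vlastelica et~al.(2020)]{vlastelica} M.~Vlastelica, A.~Paulus, V.~Musil, G.~Martius, and M.~Rol\'inek. Differentiation of blackbox combinatorial solvers. \emph{ICLR}, 2020.
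\bibitem[Wan and Liu(2026)]{wan} B.~Wan and M.~Liu. A solver-free training method for predict-then-optimize. arXiv:2606.19587, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proofs}

We begin with three observations about the wall measure. Throughout, we use $N\le d\le B$ and $1\le\|e\|\le\sqrt N$. In model \eqref{E:model} we also have $B^{-2}I\preceq\Theta\Theta^\top\preceq\Sigma\preceq2B^2I$.

\begin{observation}\label{O:jump}
Fix $Y$ and $a\in\R^N$. If $\psi\in C^1(\R^N)$ and both $\psi$ and $\nabla\psi$ are integrable, then
\[
 \int y(w)\,\partial_a\psi(w)\dd w=\sum_F\int_F\psi\;e\,(e\cdot a)\,\frac{\mathrm d\mathcal H}{\|e\|}.
\]
\end{observation}

\begin{proof}
Suppose first that $\psi$ has compact support, and apply the divergence theorem on each cone on which $y(w)$ is constant. On the wall between $y$ and $y'$, the outer normal of the cone of $y$ is $e/\|e\|$ with $e=y-y'$. The two sides of this wall together contribute $(y-y')\psi\,(e\cdot a)/\|e\|$. The general case follows by smooth cutoff and dominated convergence, since the integral of $|\psi|$ over a hyperplane is at most $\int\|\nabla\psi\|$.
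\end{proof}

\begin{observation}\label{O:mass}
Let $f(w,\omega)\ge0$ be integrable and $C^1$ in $w$. Then
\[
 \int f\dd\mu\le\sqrt N\;\E\|\nabla_wf+f\,\nabla_w\log q\| .
\]
\end{observation}

\begin{proof}
We may assume that the right side is finite. For fixed $\omega$, apply Observation~\ref{O:jump} to $\psi=fq$ in each coordinate direction and take the trace. Averaging over $\omega$ gives $\int f\|e\|^2\dd\mu=\E[y\cdot(\nabla_wf+f\nabla_w\log q)]$.
\end{proof}

\begin{observation}\label{O:stein}
In model \eqref{E:model}, let $\phi$ be a polynomial and $\bar\phi(w)=\E[\phi(x)\mid w]$. Then
\begin{equation}\label{E:stein}
 \E\bigl[y\,(\partial_j\phi-x_j\phi)\bigr]=\int\bar\phi(w)\,e\,(e\cdot\Theta_j)\dd\mu .
\end{equation}
\end{observation}

\begin{proof}
The function $\bar\phi$ is a polynomial. For smooth compactly supported $f$, integration by parts in $x$ and then in $w$ gives
\[
 \E[f(w)(\partial_j\phi-x_j\phi)]=-\E[\phi(x)\,\partial_{\Theta_j}f(w)]=\int f\,\partial_{\Theta_j}(\bar\phi q)\dd w .
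\]
The outer expressions are integrals of $f$ against finite signed measures, so they agree for every bounded measurable $f$. Condition on $Y$, let $f$ run through the coordinates of $y(w)$, and apply Observation~\ref{O:jump}.
\end{proof}

Given $\Delta$, we will use the decomposition
\begin{equation}\label{E:AD}
 \Delta=A\Theta+D,\qquad A=\Delta\Theta^+,\qquad D=\Delta(I-\Theta^+\Theta),\qquad u_\Delta=Aw+Dx .
\end{equation}
Since $D\Theta^\top=0$, the Gaussian vector $Dx$ is a function of $\omega$ and is independent of $(w,Y)$.

\subsubsection{Proof of Theorem~\ref{T:main}}

Let $G(x)$ be a $d\times d$ matrix whose entries are polynomials of degree at most two. We identify $G$ with its array of coefficients $G_{ij\phi}$ and put $\bar G=\E[G(x)\mid w]$. By \eqref{E:S} and \eqref{E:stein},
\begin{equation}\label{E:pair}
 \langle\cS\Delta,G\rangle=\int\bigl(e^\top\Delta\bar G\,\Theta^\top e-e^\top\Theta\bar G\Delta^\top e\bigr)\dd\mu .
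\end{equation}

\begin{proof}[Proof of Property~\ref{A1}]
The integrand in \eqref{E:pair} vanishes for $\Delta=\Theta$. It depends on $\Delta$ only through $P\Delta$, because $Pe=e$.
\end{proof}

\begin{proof}[Proof of Property~\ref{A2}]
We first find a quadratic function of $x$ whose conditional mean is $ww^\top$. Set
\[
 \tilde w=b+\Sigma(\Theta^+)^\top x .
\]
Then $\Cov(\tilde w,w)=\Sigma(\Theta\Theta^+)^\top=\Sigma$. Hence the centered Gaussian vector $\tilde w-w$ is independent of $w$. With $K$ denoting its covariance, we get $\E[\tilde w\tilde w^\top-K\mid w]=ww^\top$. Now take
\[
 G=\bigl[\Theta^+(\tilde w\tilde w^\top-K)A^\top+D^\top\bigr](\Theta^+)^\top,
 \qquad
 \bar G=\bigl[\Theta^+ww^\top A^\top+D^\top\bigr](\Theta^+)^\top .
\]
The coefficients satisfy $\|G\|\le B^C\|\Delta\|$. From $\Theta\Theta^+=I$ and $\Theta D^\top=0$ we obtain
\[
 \Delta\bar G\,\Theta^\top=Aww^\top A^\top+DD^\top,\qquad
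 e^\top\Theta\bar G=(e\cdot w)\,w^\top A^\top(\Theta^+)^\top .
\]
The second expression vanishes on every wall, by \eqref{E:tie}. Thus \eqref{E:pair} becomes
\[
 \langle\cS\Delta,G\rangle=\int\bigl((e\cdot Aw)^2+\|D^\top e\|^2\bigr)\dd\mu=\int(e\cdot u_\Delta)^2\dd\mu ,
\]
where the last step averages over $Dx$. The left side is at most $\|G\|\,\|\cS\Delta\|$.
\end{proof}

\begin{proof}[Proof of Property~\ref{A3}]
By \eqref{E:stein}, $M=\int ee^\top\Theta\dd\mu$. This gives $PM=M$, $\|M\|\le NB|\mu|$, and
\[
 \langle M,\Theta\rangle=\int\|\Theta^\top e\|^2\dd\mu\ge B^{-2}|\mu| .
\]
Observation~\ref{O:mass} with $f=1$ gives $|\mu|\le NB$. There are at most $3d^2/2$ monomials $\phi$, and each satisfies $\E(\partial_j\phi-x_j\phi)^2=\E\phi^2+\E(\partial_j\phi)^2\le7$. Hence
\begin{equation}\label{E:var}
 \sum_{j,\phi}\E(\partial_j\phi-x_j\phi)^2\le11d^3,
\end{equation}
and $\|\cS\|_\op\le2\|m\|\le2\sqrt{11Nd^3}$.
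\end{proof}

The next step uses only the three properties and the bounds $1/B\le\|P\Theta\|\le\|\Theta\|\le B$.

\begin{observation}\label{O:ridge}
If $\|\hat\cS-\cS\|_\op\le\tau$ and $\|\hat M-M\|\le\tau$, then $\dist(\hat\Theta,\Theta)\le B^C\tau/\gamma^2$.
\end{observation}

\begin{proof}
For admissible $Z$, the Cauchy--Schwarz inequality and Property~\ref{A2} give
\begin{equation}\label{E:gap}
 \gamma^2\|Z\|^2\le\rho(Z)^2\le B^C|\mu|\,\|Z\|\,\|\cS Z\| .
\end{equation}
In particular, $|\mu|\ge B^{-C}\gamma^2$, and therefore $\langle M,\Theta\rangle\ge B^{-C}\gamma^2$. If $\langle\hat M,\Theta\rangle\le0$, then $\tau\ge B^{-C}\gamma^2$, and the claim holds because $\dist\le2$.

Otherwise, let $\Delta$ be the positive multiple of $\hat\Theta$ that satisfies $\langle\hat M,\Delta\rangle=\langle\hat M,\Theta\rangle$. By the Lagrange condition, $\Delta$ minimizes $\|\hat\cS\Delta\|^2+\tau^2\|\Delta\|^2$ subject to this equation. Since $\cS\Theta=0$, the value at $\Theta$ is at most $2\tau^2B^2$. It follows that
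\[
 \|\Delta\|\le2B,\qquad\|\cS\Delta\|\le\|\hat\cS\Delta\|+\tau\|\Delta\|\le2\tau B .
\]
Write $P\Delta=cP\Theta+Z$ with $Z$ admissible. By Property~\ref{A1}, $\cS Z=\cS\Delta$, so \eqref{E:gap} yields $\|Z\|\le B^C\tau/\gamma^2$. Next,
\[
 \bigl|(c-1)\langle M,\Theta\rangle+\langle M,Z\rangle\bigr|=\bigl|\langle M-\hat M,\Delta-\Theta\rangle\bigr|\le3\tau B .
\]
Property~\ref{A3} gives $|c-1|\le B^C(\|Z\|+\tau/|\mu|)\le B^C\tau/\gamma^2$. Finally, $\dist(\hat\Theta,\Theta)\le2\|P\Delta-P\Theta\|/\|P\Theta\|$.
\end{proof}

\begin{proof}[Proof of the error bounds]
By \eqref{E:var} and the Cauchy--Schwarz inequality, $\|\E\hat m-m\|\le\sqrt{11Nd^3\alpha}$. Also $\E\|\hat m-\E\hat m\|^2\le11Nd^3/n$. By Markov's inequality, $\|\hat m-m\|\le\tau/2$ with probability at least $1-\delta$. Observation~\ref{O:ridge} then gives \eqref{E:main}.

The claim about decisions follows from the isolation argument \citep{mvv,beier}. Rescale $\hat\Theta$ so that $\|P(\hat\Theta-\Theta)\|\le B\eps$. Put $v=\Theta x$ and $R=\sqrt N\|P(\hat\Theta-\Theta)x\|$. If the two decisions differ in coordinate $i$, then the best $v$-costs of solutions with $y_i=1$ and with $y_i=0$ differ by at most $R$. Given $Y$ and the other coordinates of $v$, this difference is $v_i$ plus a constant, and $v_i$ has conditional density at most $B$. The probability of different decisions is thus at most
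\[
 2NB\sqrt\eps+\Pr[R>\sqrt\eps]\le3NB\sqrt\eps . \qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{T:lower}}

\begin{proof}
Let $\Delta$ attain the minimum in \eqref{E:gamma}, and decompose it as in \eqref{E:AD}, so that $\|A\|\le B$ and $\|D\|\le1$. Moving along the straight line $\Theta+t\Delta$ would leave an error of order $t^2$ that is unrelated to $\gamma$. We follow the flow of $u_\Delta$ instead.

\emph{The second model.} Set $t=8B\eps$, and take $C_1$ large enough that $tB\le1/4$. Let
\[
 \Theta'=\Theta+\int_0^t\exp(rA)\Delta\dd r,\qquad\eta'=\exp(tA)\eta .
\]
Since $\|\exp(rA)-I\|_\op\le2rB$ for $0\le r\le t$, this is a nearby model, and $\|\Theta'-\Theta-t\Delta\|\le t^2B\le t/4$. Hence $\langle P\Theta',\Delta\rangle\ge3t/4$ and $\|P\Theta'\|\le2B$, whereas $\langle P\Theta,\Delta\rangle=0$. Therefore
\begin{equation}\label{E:far}
 \dist(\Theta',\Theta)\ge3\eps .
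\end{equation}

\emph{The probability that a label changes.} Couple the two models through $(x,\eta,Y)$ and fix $\omega$. This fixes $Y$ and $z=Dx$. The new costs are $\Theta'x+\eta'=\varphi_t(w)$, where $\varphi$ is the flow of $\dot w=Aw+z$.

Every point with more than one optimal solution lies on a wall. So the label can change only if $w=\varphi_{-r}(v)$ for some $r\in[0,t]$ and some point $v$ of a wall $F$. The map $(r,v)\mapsto\varphi_{-r}(v)$ on $[0,t]\times F$ has Jacobian $\exp(-r\tr A)\,|e\cdot(Av+z)|/\|e\|$. Put
\[
 \Lambda_r(v,z)=\exp(-r\tr A)\,q(\varphi_{-r}(v))/q(v).
\]
The area formula, averaged over $\omega$, and the Cauchy--Schwarz inequality give
\begin{equation}\label{E:flux}
 \Pr[y(\varphi_t(w))\ne y(w)]\le\int_0^t\!\int|e\cdot u_\Delta|\,\Lambda_r\dd\mu\dd r
 \le t\sqrt\gamma\,\sup_{0\le r\le t}\Bigl(\int|e\cdot u_\Delta|\,\Lambda_r^2\dd\mu\Bigr)^{1/2}.
\end{equation}
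Let $R=1+\|w\|^2+\|z\|^2$. We have $\|\varphi_{-r}(w)-w\|\le CtB\sqrt R$, and $\log q$ is a quadratic function whose coefficients are bounded by $B^C$. Thus
\[
 |e\cdot u_\Delta|\,\Lambda_r^2\le B^Cf,\qquad f=R\exp(tB^CR),
\]
with constants that do not depend on $C_1$. The Gaussian vector $(w,z)$ has mean and covariance bounded by $B^C$. For $C_1$ large enough, we therefore have $\E\exp(2tB^CR)\le2$. Observation~\ref{O:mass} and the Cauchy--Schwarz inequality then give $\int f\dd\mu\le B^C$. So the probability in \eqref{E:flux} is at most $B^C\eps\sqrt\gamma$.

\emph{Conclusion.} The distributions of $n_0$ triples under the two models have total variation distance at most $n_0B^C\eps\sqrt\gamma$. By \eqref{E:far}, no output is within $\eps$ of both $\Theta$ and $\Theta'$. Success in both models forces this distance to be at least $1/3$.
\end{proof}

\subsubsection{Proofs of Theorem~\ref{T:general} and Proposition~\ref{P:loss}}

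\begin{proof}[Proof of Theorem~\ref{T:general}]
For fixed $\omega$, the map $\xi\mapsto w$ is an affine bijection, and $\nabla_\xi=\Theta_\xi^\top\nabla_w$. Observation~\ref{O:mass} gives $\int(1+\|x\|^2)\dd\mu\le B^C$. Let $\phi(x)$ be a polynomial of degree at most two. By the moment bound, Observation~\ref{O:jump} applies to $\psi=\phi q$ for almost every $\omega$. Hence
\[
 \E\bigl[y\,(\nabla_\xi\phi+\phi s)^\top\bigr]=\int\phi\,ee^\top\Theta_\xi\dd\mu .
\]
Take the $(i,j)$ entry with $\phi=(\Delta x)_i(Vx)_j$ and sum over $i$ and $j$. In view of \eqref{E:S2}, we obtain
\begin{equation}\label{E:pair2}
 \langle\cS\Delta,V\rangle=\int(e\cdot\Delta x)(e\cdot\Theta_\xi Vx)\dd\mu .
\end{equation}
Property~\ref{A1} follows from \eqref{E:tie} and $Pe=e$. Property~\ref{A2} follows by taking $V=\Theta_\xi^{-1}\Delta$. The choice $\phi=1$ gives $M=(\int ee^\top\Theta_\xi\dd\mu,0)$, and the claims about $M$ in Property~\ref{A3} follow as before.

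The contribution of one example to $\cS$ or $M$ is linear in $y$, affine in $s$, and of norm at most $B^C(1+\|x\|^2)(1+\|s\|)$. This gives $\|\cS\|_\op\le B^C$. By the Cauchy--Schwarz inequality, replacing $y$ by $\tilde y$ and $s$ by $\hat s$ changes the means by at most $B^C\sqrt\alpha$. The sample means have total variance at most $B^C/n$. We conclude by Markov's inequality and Observation~\ref{O:ridge}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:loss}]
Fix $(\zeta,Y)$ and put $a=h(\zeta)-h^*(\zeta)$, so that $u=w+a$. Apply Observation~\ref{O:jump} to $\psi=u_iu_jq$ in the $j$-th coordinate direction, take the $i$-th entry, and sum over $i$ and $j$. We have $\sum_j\partial_j(u_iu_j)=(N+1)u_i$ and $\nabla\log q=-\xi/\sigma^2$. On a wall, $e\cdot u=e\cdot a$. Therefore
\[
 \E[\ell(h)\mid\zeta,Y]=\sum_F(e\cdot a)^2\int_Fq\,\frac{\mathrm d\mathcal H}{\|e\|}.
\]
All these integrals are positive. The graph of a polytope is connected, so the exchanges span all differences of elements of $Y$.
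\end{proof}

\subsection{Details of Applications}

Fix an admissible $\Delta$ with $\|\Delta\|=1$ and write $\rho=\rho(\Delta)$. Note that $\|P(\Delta-c\Theta)\|\ge1$ for all $c\in\R$. To prove Theorems~\ref{T:tsp} and~\ref{T:code}, it thus suffices to find $c$ with
\begin{equation}\label{E:goal}
 \|P(\Delta-c\Theta)\|\le B^{C_\kappa}\sqrt\rho .
\end{equation}
We first allow a separate $c$ for each exchange. Define
\[
 g(e)=\min_{c\in\R}\|(\Delta-c\Theta)^\top e\| .
\]

\begin{observation}\label{O:exchange}
In every model \eqref{E:model}, we have $\int g(e)\dd\mu\le B^C\sqrt\rho$.
\end{observation}

\begin{proof}
For given $w$ and $e$, the variable $e\cdot u_\Delta$ is Gaussian with mean $e\cdot Aw$ and standard deviation $\|D^\top e\|$. Hence $\int|e\cdot Aw|\dd\mu\le\rho$ and $\int\|D^\top e\|\dd\mu\le2\rho$.

For an exchange $e$, let $i$ be the first index in its support. Choose $c$ so that $a=A^\top e-ce$ has $a_i=0$, and let $j$ be the first index that maximizes $|a_j|$. Since $(\Delta-c\Theta)^\top e=\Theta^\top a+D^\top e$, we have
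\[
 g(e)\le B\sqrt N\,|a_j|+\|D^\top e\|,\qquad|a_j|\le B^C .
\]
We claim that for every $\beta>0$,
\begin{equation}\label{E:anti}
 \mu\bigl\{|e\cdot Aw|<\beta|a_j|\bigr\}\le12N^2B^2\beta .
\end{equation}
Only walls with $a\neq0$, and hence $i\ne j$, contribute. Consider those with a given pair $(i,j)$. On them, $\mathrm d\mathcal H/\|e\|$ is the Lebesgue measure in the coordinates other than $w_i$.

Fix $Y$ and all coordinates except $w_i$ and $w_j$. For almost every such choice, each feasible value of $(y_i,y_j)$ has a unique best completion. So at most four solutions are ever optimal in the remaining plane, and at most six walls meet it. On each wall under consideration, $e\cdot Aw=a\cdot w$ equals $a_jw_j$ plus a constant. The event in \eqref{E:anti} thus confines $w_j$ to an interval of length $2\beta$. The conditional density of $(w_i,w_j)$ is at most $B^2$, and \eqref{E:anti} follows.

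Consequently, $\int|a_j|\dd\mu\le\inf_{\beta>0}(\rho/\beta+B^C\beta)\le B^C\sqrt\rho$. Finally, $\rho\le B^C$ by \eqref{E:gap}, so $2\rho\le B^C\sqrt\rho$.
\end{proof}

From now on we assume \eqref{E:kappa}. By Gaussian tail bounds, there is $T=C_\kappa\sqrt{\log B}\ge1$ such that
\[
 \cG=\{w:\|w\|_\infty\le T,\ \|\Sigma^{-1}(w-b)\|_\infty\le T\}
\]
has probability at least $1/2$.

\begin{observation}\label{O:local}
Let $J$ be a set of at most five coordinates. Suppose that $\|w\|_\infty\le99T$ and that $w$ agrees with some $w'\in\cG$ outside $J$. Then $B^{-C_\kappa}\le q(w)/q(w')\le B^{C_\kappa}$. Moreover,
\begin{equation}\label{E:fiber}
 q(w)\ge B^{-C_\kappa}\int\mathbf 1_\cG\,q\dd w_J ,
\end{equation}
where the coordinates outside $J$ are held at those of $w$.
\end{observation}

\begin{proof}
With $h=w-w'$, the logarithm of the ratio is $-h^\top\Sigma^{-1}(w'-b)-h^\top\Sigma^{-1}h/2$. Its absolute value is at most $C_\kappa T^2$. For \eqref{E:fiber}, integrate over all possible $w'$. They form a set of volume at most $(2T)^5$.
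\end{proof}

\subsubsection{Traveling Salesman and Min-cost Perfect Matching}

\begin{proof}[Proof of Theorem~\ref{T:tsp}]
Let $\chi_{pp'}$ be the indicator vector of the edge $pp'$. For a quadruple $v=(v_1,v_2,v_3,v_4)$ of distinct vertices, put
\[
 e(v)=\chi_{v_1v_2}-\chi_{v_2v_3}+\chi_{v_3v_4}-\chi_{v_4v_1}.
\]

\emph{Each $e(v)$ is a frequent exchange.} Let $J$ consist of these four edges and the diagonal $v_2v_4$. Define a bonus vector $\beta$ that equals $1$ on the four edges and $0$ outside $J$. On the diagonal it equals $2$ for tours and $0$ for matchings. Consider costs $w=-40T\beta+r$ with $\|r\|_\infty\le T$.

A tour collects a bonus of at most $4$, with equality exactly when it contains one of the paths $v_1v_2v_4v_3$ and $v_1v_4v_2v_3$. Any tour can be brought to this form by shortcutting $v_2,v_3,v_4$ and reinserting them after $v_1$. This changes at most $14$ edges. A matching collects at most $2$, with equality exactly when it contains two opposite edges of the four-cycle. This can be arranged by changing at most $8$ edges.

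In both cases, every optimal solution therefore collects the maximal bonus. The solutions that do so come in pairs that agree outside $J$ and differ by $\pm e(v)$. Thus almost every such $w$ with $e(v)\cdot w=0$ has exactly two optimal solutions and lies on a wall with exchange $e(v)$.

Let the coordinates outside $J$ range over the projection of $\cG$. Let $r$ range over $[-T/3,T/3]$ on the edges of $J$ other than $v_4v_1$. The equation $e(v)\cdot w=0$ determines the last coordinate of $r$ and keeps it in $[-T,T]$. Integrating \eqref{E:fiber} over this region gives $\mu\{e=\pm e(v)\}\ge B^{-C_\kappa}$. By Observation~\ref{O:exchange}, there are numbers $c_v$ with
\begin{equation}\label{E:cv}
 \|(\Delta-c_v\Theta)^\top e(v)\|\le\theta:=B^{C_\kappa}\sqrt\rho\quad\text{for all }v .
\end{equation}

\emph{The numbers $c_v$ nearly agree.} For a fifth vertex $v_5$, let $v'=(v_1,v_2,v_3,v_5)$ and $v''=(v_1,v_5,v_3,v_4)$. Then $e(v)-e(v')=e(v'')$, so \eqref{E:cv} gives
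\[
 \|(c_v-c_{v''})\,e(v)-(c_{v'}-c_{v''})\,e(v')\|\le3B\theta .
\]
Each of $e(v)$ and $e(v')$ uses an edge that the other does not. Hence $|c_v-c_{v'}|\le6B\theta$. A cyclic shift of $v$ only changes the sign of $e(v)$, so the same bound holds when any one vertex is replaced. Since $k\ge12$, any two quadruples are joined by eight replacements, through a quadruple disjoint from both. Thus a single $c$ satisfies $\|(\Delta-c\Theta)^\top e(v)\|\le B^C\theta$ for all $v$.

\emph{The vectors $e(v)$ span the range of $P$.} Every $h$ in this range sums to zero over the edges at each vertex. For such $h$,
\[
 \sum_vh_{v_1v_2}\,e(v)=2(k-1)(k-2)\,h .
\]
Indeed, the four terms of $e(v)$ contribute $h$ with the factors $2(k-2)(k-3)$, $2(k-3)$, $4$ and $2(k-3)$, respectively. It follows that $\|(\Delta-c\Theta)^\top h\|\le B^C\theta\|h\|$, which gives \eqref{E:goal}.
\end{proof}

\subsubsection{Decoding Linear Codes}

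\begin{proof}[Proof of Theorem~\ref{T:code}]
Fix a coordinate $i$. Let $\cG_i$ be the set of all $w$ with $|w_i|\le T$ that agree with a point of $\cG$ in the other coordinates. We write $w_{-i}$ for those coordinates and $\chi_J$ for the indicator vector of a set $J$.

\emph{Coordinate $i$ takes part in many exchanges.} Fix $w_{-i}$ with $\|w_{-i}\|_\infty\le T$, and let
\[
 t(Y)=\min_{y\in Y,\ y_i=0}w_{-i}\cdot y_{-i}-\min_{y\in Y,\ y_i=1}w_{-i}\cdot y_{-i}.
\]
For almost every $w_{-i}$, setting $w_i=t(Y)$ gives a point on a wall with $e_i\ne0$.

Choose a codeword whose support contains $i$. Flip the other coordinates of this support in all elements of $Y$, one coordinate at a time. This gives a sequence of at most $N$ cosets, each uniformly distributed. The last one is $Y\oplus\chi_{\{i\}}$, for which $t$ has the value $-t(Y)$. Each flip changes $t$ by at most $2T$, so one of the cosets has $|t|\le T$. By a union bound, $\Pr[|t(Y)|\le T]\ge1/N$. Together with \eqref{E:fiber}, this yields
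\begin{equation}\label{E:massi}
 \mu\{w\in\cG_i,\ e_i\ne0\}\ge B^{-C_\kappa}.
\end{equation}

\emph{Signs can be changed.} Let $R_J$ negate the coordinates in $J$. The map
\[
 (Y,w,e)\mapsto(Y\oplus\chi_J,\ R_Jw,\ R_Je)
\]
preserves the distribution of $Y$ and sends walls isometrically to walls. For $w\in\cG_i$ and $|J|\le2$, Observation~\ref{O:local} gives $q(w)\le B^{C_\kappa}q(R_Jw)$. Therefore
\[
 \int\mathbf 1_{\cG_i}(w)\sum_{|J|\le2}g(R_Je)\dd\mu\le B^{C_\kappa}\int g(e)\dd\mu .
\]
By \eqref{E:massi} and Observation~\ref{O:exchange}, there are an exchange $e$ with $e_i\ne0$ and numbers $c_J$ such that
\[
 \|(\Delta-c_J\Theta)^\top R_Je\|\le\theta:=B^{C_\kappa}\sqrt\rho\quad\text{for all }|J|\le2 .
\]

\emph{The rows of $\Delta$ are nearly proportional to those of $\Theta$.} The support $S_i$ of $e$ is the support of a nonzero codeword, so $|S_i|\ge3$. Given $j\in S_i$, pick two further indices $l,l'\in S_i$. From $e-R_je-R_le+R_{jl}e=0$ we get
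\[
 \|c_\emptyset e-c_jR_je-c_lR_le+c_{jl}R_{jl}e\|\le4B\theta .
\]
Up to sign, coordinates $l$ and $l'$ of this vector are $c_\emptyset-c_j+c_l-c_{jl}$ and $c_\emptyset-c_j-c_l+c_{jl}$. Hence $|c_\emptyset-c_j|\le4B\theta$. Put $c^{(i)}=c_\emptyset$. Since $e-R_je=\pm2\chi_{\{j\}}$, row $j$ of $\Delta-c^{(i)}\Theta$ has norm at most $B^C\theta$. This holds for every $j\in S_i$.

The supports $S_i$ and $S_1$ intersect, and every row of $\Theta$ has norm at least $1/B$. Thus $|c^{(i)}-c^{(1)}|\le B^C\theta$ for every $i$. As $i\in S_i$, all rows of $\Delta-c^{(1)}\Theta$ have norm at most $B^C\theta$, which gives \eqref{E:goal}.
\end{proof}

\end{document}
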